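# Local Gaussian Width Rates in Stochastic Zeroth-Order Convex Optimization: The Power of a Third Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the shape of an objective near its minimizer speeds up stochastic zeroth-order convex optimization (SZCO) with convex, Lipschitz sample functions. We give an algorithm that evaluates each sample at three points. Once the number $n$ of samples exceeds a fixed polynomial in the dimension $d$, its error on every such problem is at most a localized Gaussian width of the objective, plus a term of order $n^{-p}$ for any prescribed $p$. No smoothness or growth condition is assumed, and no logarithm is lost. The third evaluation is necessary: for large $d$ and polynomial budgets, two-point algorithms need $\widetilde\Omega(d^{1/4})$ times as many samples to give the same guarantee. For almost every linear tilt of the objective, the three-point bound is asymptotically locally minimax optimal up to a constant. Under a uniformly random tilt of radius $\rho$, and for $n$ polynomially large in $d$ and $1/\rho$, it yields the tight rate $\Theta(d/(\rho n))$.

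## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\Omega} f(x)\triangleq \mathbb E_\xi[f(x;\xi)],\tag{1}$$
where $\Omega\subset\mathbb R^d$ is convex with diameter at most $R$, and each $f(\cdot;\xi)$ is convex and $G$-Lipschitz. In each of $n$ rounds, a *$k$-point algorithm* selects $k$ points of $\Omega$ and sees the values there of a fresh sample $f(\cdot;\xi)$.

With two-point evaluations (TPE), the worst-case sample complexity for accuracy $\epsilon$ is of order $dG^2R^2/\epsilon^2$ [Duchi et al., 2015; Shamir, 2017]. Any constant number of further evaluations changes this by only a constant factor.

Yu, King, Lyu and Yang [2018] showed that many problems are easier. Suppose that the local error bound (LEB) $\mathrm{dist}(x,\Omega_*)\le c(f(x)-f_*)^\theta$ holds, where $\Omega_*$ is the solution set and $f_*$ the optimal value. Their restarted TPE method then needs $\widetilde O(dc^2G^2/\epsilon^{2(1-\theta)})$ samples for $\theta\le1/2$.

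The factor $dc^2$ charges all $d$ directions as if each were the flattest one. We ask whether an algorithm can pay only for the actual shape of the sublevel sets, which is unknown and may be nonsmooth. We measure this shape by the *local Gaussian width*
$$W(t)\triangleq\mathbb E\max_{x\in\Omega}\big\{t\langle g,x\rangle-(f(x)-f_*)\big\},\qquad g\sim\mathcal N(0,I_d).\tag{2}$$

**Our Contributions.** The answer depends on whether a third evaluation is available.

- **Three evaluations suffice** (Theorem 1). For $n\ge C_pd^{50}$, one algorithm has expected error at most $W(C_pG/\sqrt n)+GRn^{-p}$ on every problem. If the minimizer is unique and an error bound holds in some unknown norm, then $dc^2$ is replaced by $w^2$, where $w$ is the Gaussian width of the unit ball of that norm. The gain can be a factor of order $d$.
- **Two evaluations do not** (Theorem 2). For large $d$ and polynomial budgets $n\ge d^2$, no two-point algorithm meets this bound, even when the argument of $W$ is inflated by $d^{1/8}/\ln^4d$. At $n=d^{51}$ there is a class of problems on which the three-point error is $O(n^{-p})$, while the two-point minimax error is at least $n^{-1/2}$.
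- **The bound is generically tight** (Theorem 3). As $n\to\infty$, it matches the local minimax risk up to a constant for almost every linear tilt. Averaged over tilts of radius $\rho\le G/8$, it gives the minimax rate $\Theta(dG^2R/(\rho n))$ for $n\ge\max\{Cd^{50},dG^2/\rho^2\}$.

The reason for the upper bound is as follows. Three values reveal the gap between a sample function and its tangent. By convexity this gap is nonnegative, so its mean can be estimated with small *relative* error at a fast rate. Thus $f$ can be learned cheaply up to a linear function, and only that linear function must be estimated at the rate $n^{-1/2}$.

**Related Work.** Table 1 places our bounds beside the closest earlier ones. Shrinking-ball restarts that adapt to unknown Euclidean growth are due to Juditsky and Nesterov [2014], and our outer loop follows them and Yu et al. [2018]. The adaptive two-point methods of Dorn et al. [2026] keep a statistical term of order $\sqrt{d/n}$.

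Instance-dependent theory has mostly been developed for gradient oracles [Zhu et al., 2016; Duchi and Ruan, 2021]. For smooth, strongly convex problems, variance reduction around an anchor point attains such rates [Frostig et al., 2015; Jiang and Pananjady, 2026], and we borrow the anchor from this work. Hong et al. [2026] find Hessian-dependent one-point rates under strong convexity and a Lipschitz Hessian. Quantities like Eq. (2) appear in the analysis of least squares [Chatterjee, 2014; Liang et al., 2015]. Yang and Yuan [2026] use the related support-function remainder for linear objectives. For smoothed complexity in continuous optimization, see Cortild and Cartis [2026].

Our two-point lower bound combines randomly rotated chains [Woodworth and Srebro, 2016] with a wall that hides later links [Bubeck et al., 2019]. A hidden tube also underlies the one-point lower bound of Rajaraman and Han, described and extended by Obozov et al. [2026]. We know of no earlier bound in terms of Eq. (2) for general SZCO, and of no earlier polynomial separation between two and three evaluations for this problem.

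**Table 1:** Sample complexity for convex $G$-Lipschitz samples. Our upper bounds omit an additive term $O_p(d^{50}+(GR/\epsilon)^{1/p})$. The lower bounds hold in the ranges stated in Theorems 2 and 3.

| setting | source | assumption | samples |
|---|---|---|---|
| TPE | [Shamir, 2017] | none | $O(dG^2R^2/\epsilon^2)$ |
| TPE | [Yu et al., 2018] | LEB, $\theta\le1/2$ | $\widetilde O(dc^2G^2/\epsilon^{2(1-\theta)})$ |
| TPE | [Yu et al., 2018] | LEB, $\theta\le1$ | $\widetilde O(d^2c^2G^2/\epsilon^{2(1-\theta)})$ |
| TPE | Theorem 2 | Eq. (8), $\theta=1$ | $\widetilde\Omega(d^{1/4}w^2G^2)$ |
| three-point | Theorem 1 | Eq. (8), $\theta=1$ | $\widetilde O(w^2G^2)$ |
| three-point | Theorem 1 | Eq. (8), $\theta<1$ | $O(w^2G^2/\epsilon^{2(1-\theta)})$ |
| three-point | Theorem 3 | random tilt of radius $\rho$ | $\Theta(dG^2R/(\rho\epsilon))$ |

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed Euclidean ball. We fix a minimizer $x_*$ and put $h=f-f_*$. The letter $C$ denotes positive constants, which may change from line to line and depend only on their subscripts.

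**Assumption 1.** *The set $\Omega$ is compact and convex, with nonempty interior and diameter at most $R$. Each $f(\cdot;\xi)$ is convex and $G$-Lipschitz on $\Omega$, and $f$ is finite. The algorithm knows $\Omega$, $G$, $R$ and $n$.*

### 2.1 Noisy Estimators

An *anchor* is a ball $\mathbb B(y,\delta)\subseteq\Omega$. Let $y'$ be uniform in this ball. Gradients exist almost everywhere, so we may define
$$a=\mathbb E\nabla f(y'),\qquad D(x)=f(x)-f(y)-\langle a,x-y\rangle .$$
For a unit vector $e$, let $[y^-,y^+]$ be the chord of the ball through $y'$ in direction $e$. Given the chord, $y'$ is uniform on it. Hence
$$s(e)\triangleq\frac{f(y^+;\xi)-f(y^-;\xi)}{|y^+-y^-|}=\mathbb E\big[\langle\nabla f(y';\xi),e\rangle\,\big|\,y^-,y^+,\xi\big].\tag{3}$$
With $N$ independent repetitions and independent $u_i\sim\mathcal N(0,I_d)$, we estimate $a$ by
$$\hat a=\frac1N\sum_{i=1}^N|u_i|\,s_i(u_i/|u_i|)\,u_i.\tag{4}$$

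**Lemma 1.** *Let $S=\sum_{i\le N}(2\zeta_i^4+\zeta_i^2)$, where the $\zeta_i$ are independent standard normal variables, independent of $g$. For every convex $\Phi:\mathbb R^d\to[0,\infty)$,*
$$\mathbb E\,\Phi(\hat a-a)\le\mathbb E\,\Phi\big(2G\sqrt S\,g/N\big).$$

The second estimator uses three evaluations. For $x\in\Omega$, write $x-y=|x-y|e$ with $|e|=1$, and set
$$X=f(x;\xi)-f(y^-;\xi)-s(e)|x-y|.\tag{5}$$

**Lemma 2.** *Let $\max\{|x-y|,\delta\}\le r$, and let $\hat D(x)$ be the mean of $m$ independent copies of $X$. With probability at least $1-2e^{-L}$, for all $\kappa\in(0,1]$,*
$$|\hat D(x)-D(x)|\le\kappa D(x)+\frac{7GrL}{\kappa m}+5G\delta .$$

We therefore need a solver that tolerates relative errors. It must also return a point that is a good anchor for the next stage.

**Proposition 1.** *Let $H$ be convex and continuous on a known convex body $\mathcal D\subset\mathbb R^d$, and put $\Delta=H-\min_{\mathcal D}H$. Let $\eta>0$, and let $L$ be an integer with $2^L\ge4d(1+\max_{\mathcal D}\Delta/\eta)$. For suitable absolute constants, put*
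$$A=400d^{3/2},\qquad P=Cd^4L,\qquad Q=Cd^7L^4 .$$
*There is a randomized procedure that asks for at most $Q$ values of $H$ in $\mathcal D$ and returns a ball $\mathbb B(y,\delta_0)\subseteq\mathcal D$ with $\delta_0>0$. Outside an event of probability $Qe^{-L}$, the following holds. If each answer, at a point $x$, has error at most $(\Delta(x)+\eta)/P$, then*
$$\Delta(y)\le A\eta\quad\text{and}\quad|\langle b,x-y\rangle|\le A(\Delta(x)+\eta)\tag{6}$$
*for all $x\in\mathcal D$ and all subgradients $b$ of $H$ at points of $\mathbb B(y,\delta_0)$.*

### 2.2 Local Gaussian Width

**Definition 1.** *Let $\Psi(z)=\max_{x\in\Omega}\{\langle z,x-x_*\rangle-h(x)\}$, so that $W(t)=\mathbb E\Psi(tg)$.*

The function $\Psi$ is convex and $R$-Lipschitz, with $0\le\Psi(z)\le R|z|$. So $W$ is convex and nondecreasing, $W(t)\le Rt\sqrt d$, and $\lambda W(t)\le W(\lambda t)$ for $\lambda\ge1$. For each $x\in\Omega$,
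$$W(t)\ge\mathbb E\big(t\langle g,x-x_*\rangle-h(x)\big)_+\ge \frac{t|x-x_*|}{3}-\frac{h(x)}2.\tag{7}$$

**Example 1 (error bound in any norm).** Suppose that for some norm $\|\cdot\|$ and some $\theta\in(0,1]$,
$$\|x-x_*\|\le h(x)^\theta\quad\text{for all }x\in\Omega.\tag{8}$$
Let $\|\cdot\|_*$ be the dual norm and $w=\mathbb E\|g\|_*$. The dual norm is $\sqrt{\pi/2}\,w$-Lipschitz, so Gaussian concentration gives $\Pr(\|g\|_*>w+u)\le e^{-u^2/(\pi w^2)}$.

For $\theta<1$ we have $\Psi(z)\le\|z\|_*^{1/(1-\theta)}$, and thus
$$W(t)\le C_\theta(tw)^{1/(1-\theta)}.\tag{9}$$
For $\theta=1$, $\Psi(z)=0$ whenever $\|z\|_*\le1$. Cauchy–Schwarz then gives
$$W(t)\le Rt\sqrt d\,\exp\big(-1/(8\pi t^2w^2)\big)\quad\text{for }tw\le1/2.\tag{10}$$

**Example 2.** The LEB condition with a unique minimizer is Eq. (8) with $\|x\|=|x|/c$, for which $w^2\le dc^2$. If the unit ball is an ellipsoid with semi-axes $c_i$ and arbitrary orientation, then $w^2\le\sum_ic_i^2$. The LEB condition only sees $d\max_ic_i^2$.

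## 3 Our Generic Approach

Each stage estimates the linear part of $f$ once, freezes that estimate, and accurately minimizes the resulting tilted objective. The radius shrinks by a power of $n$ per stage, so the number of stages is constant.

Fix an integer $p\ge1$ and set
$$K=50p+11,\quad N=\lfloor n/(2K)\rfloor,\quad\gamma=G/\sqrt N,\quad q=N^{1/50},\quad L=\lceil10p\log_2N\rceil .$$
With $A,P,Q$ from Proposition 1, set
$$r_k=Rq^{12-k},\qquad\eta_k=\gamma r_{k+1}/A,\qquad m=\lfloor N/Q\rfloor,\qquad\bar\delta=\eta_K/(15GP).$$

**Algorithm 1** Three-point approach for SZCO

1. Let $\Omega_1=\Omega$, and choose any anchor $\mathbb B(y_1,\delta_1)$ with $\delta_1\le\bar\delta$.
2. For $k=1,\dots,K$:
   - Compute $\hat a_k$ by Eq. (4) at the anchor $\mathbb B(y_k,\delta_k)$.
   - Run Proposition 1 on $\Omega_k$ with $\eta=\eta_k$. Answer a request at $x$ by $\hat D_k(x)+\langle\hat a_k,x-y_k\rangle$, where $\hat D_k(x)$ averages $m$ fresh copies of Eq. (5).
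   - Given the output $\mathbb B(y_{k+1},\delta_0)$, put $\delta_{k+1}=\min\{\delta_0,\bar\delta\}$ and $\Omega_{k+1}=\Omega_k\cap\mathbb B(y_{k+1},r_{k+1})$.
3. Return $\hat x=y_{K+1}$.

The algorithm uses at most $n$ samples and evaluates them only inside $\Omega$.

**Theorem 1 (Results for three-point evaluations).** *For each integer $p\ge1$ there is $C_p$ such that, under Assumption 1 and for $n\ge C_pd^{50}$, Algorithm 1 satisfies the following.*

- *R-I: for every problem,*
$$\mathbb E f(\hat x)-f_*\le W\big(C_pG/\sqrt n\big)+GRn^{-p}.$$
- *R-II: under Eq. (8) with $\theta<1$, the expected error is at most $C_{p,\theta}(Gw/\sqrt n)^{1/(1-\theta)}+GRn^{-p}$.*
- *R-III: under Eq. (8) with $\theta=1$, the expected error is at most $2GRn^{-p}$ once $n\ge C'_p(d^{50}+G^2w^2\ln n)$.*

**Remark 1.** The algorithm is given neither $\theta$ nor the norm. We have not tried to reduce the exponent 50. The threshold does not depend on $f$, so the bound covers objectives with arbitrarily fine structure. If the minimizer is not unique, then $W(t)$ is of order $t$, and the LEB bounds of Yu et al. [2018] can be better.

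**Theorem 2 (Lower bound for TPE).** *Fix $\alpha\ge2$, let $d$ be sufficiently large depending on $\alpha$, and let $d^2\le n\le d^\alpha$. There is a family of problems on $\Omega=\mathbb B(0,1)$, satisfying Assumption 1 with $G=1$ and $|f(x;\xi)|\le1$, with the following properties.*

- *R-I: every member satisfies Eq. (8) with $\theta=1$ and $w^2\le Cn\,d^{-1/4}\ln^5d$, and has*
$$W\Big(\frac{d^{1/8}}{\sqrt n\,\ln^4d}\Big)\le e^{-\ln^2d}.$$
- *R-II: every two-point algorithm using $n$ samples has expected error at least $n^{-1/2}$ on some member.*

**Remark 2.** Take $n=d^{51}$ and any fixed $p$. For large $d$, Algorithm 1 has expected error at most $3n^{-p}$ on this entire family.

**Theorem 3 (Optimality).** *There are absolute constants $c_1,C_1>0$ such that the following hold for every $k\ge1$.*

- *R-I: let $f$ be convex and $G/2$-Lipschitz, with $\Psi(z)=\frac12z^\top Mz+o(|z|^2)$ as $z\to0$. Consider all problems satisfying Assumption 1 whose objective is $f-\langle v,\cdot\rangle$ with $|v|\le G\sqrt{d/n}$. As $n\to\infty$, the worst expected error of Algorithm 1 with $p=2$ on this class is at most $C_1G^2\operatorname{tr}M/n+o(1/n)$. That of any $k$-point algorithm, even one that knows $f$, is at least $c_1G^2\operatorname{tr}M/(kn)-o(1/n)$.*
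- *R-II: let $0<\rho\le G/8$ and $n\ge\max\{C_1d^{50},dG^2/\rho^2\}$. Take any problem satisfying Assumption 1 with constant $G/2$. Draw $v$ uniformly from $\mathbb B(0,\rho)$ and subtract $\langle v,x\rangle$ from every sample function. Averaged over $v$, the expected error of Algorithm 1 with $p=2$ on the tilted problem is at most $C_1dG^2R/(\rho n)$. Conversely, on $\Omega=\mathbb B(0,R/2)$, every $k$-point algorithm, even one that knows $v$, has averaged error at least $c_1dG^2R/(k\rho n)$ for some such problem.*

**Remark 3.** By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. Applied to $\Psi$, this shows that the expansion in R-I holds for almost every linear tilt of any objective. The objective itself may be nonsmooth, and its minimizer may lie on the boundary.

**Convergence Analyses.** We prove Theorem 1 here and defer the other proofs to the appendix. R-II and R-III follow from R-I by Eqs. (9) and (10).

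*Proof of R-I.* If $C_p$ is large, then $q\ge d$, and $q$ exceeds any required constant. Also $L=O_p(\ln q)$.

Let $a_k$ and $D_k$ belong to the $k$-th anchor, and put $Z_k=\hat a_k-a_k$. The answers in stage $k$ estimate the convex function
$$H_k(x)=D_k(x)+\langle\hat a_k,x-y_k\rangle=f(x)-f(y_k)+\langle Z_k,x-y_k\rangle .$$
Write $\Delta_k=H_k-\min_{\Omega_k}H_k$.

*Step 1: the good event.* In Lemma 1, $\mathbb ES=7N$ and the summands have all moments. So $\Pr(S>9N)\le C_\ell N^{-2\ell}$ for every integer $\ell\ge1$. Conditioning on the anchor and applying Lemma 1, we get
$$\mathbb E|Z_k|^{2\ell}\le C_\ell(d\gamma^2)^\ell,\qquad\mathbb E\Psi(\pm4Z_k)\le W(24\gamma)+C_\ell GRN^{-\ell}.\tag{11}$$
In particular, $\Pr(|Z_k|>q\gamma)\le C_\ell q^{-\ell}$.

When $|Z_k|\le q\gamma$, we have $\Delta_k\le2GR$. Since $\eta_k\ge GRN^{-p-1/2}/A$, our choice of $L$ is then admissible in Proposition 1.

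Let $\mathcal G$ be the event that all $|Z_k|\le q\gamma$, that Lemma 2 holds at every request, and that no exceptional event of Proposition 1 occurs. Taking $\ell=100p$ gives $\Pr(\mathcal G^c)\le C_pN^{-2p}$. In Steps 2 and 3 we work on $\mathcal G$.

*Step 2: all answers are accurate enough.* We show by induction that every answer in stage $k$ has error at most $(\Delta_k(x)+\eta_k)/P$. The last term in Lemma 2 is always at most $\eta_k/(3P)$.

For $k=1$, use $r=R$, $D_1\le2GR$ and $\kappa=\sqrt{L/m}$. The other two terms sum to at most $9\gamma R\sqrt{2LQ}$. This is at most $2\eta_1/(3P)=2\gamma Rq^{10}/(3AP)$, because $AP\sqrt{LQ}\le Cd^9L^4$.

Now let $k\ge2$ and $x\in\Omega_k$, so that $|x-y_k|\le r_k$. The vector $a_k+Z_{k-1}$ is an average of gradients of $H_{k-1}$ over the anchor. Eq. (6) for stage $k-1$ therefore gives
$$D_k(x)=H_{k-1}(x)-H_{k-1}(y_k)-\langle a_k+Z_{k-1},x-y_k\rangle\le2A\Delta_{k-1}(x)+\gamma r_k .$$
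It also gives
$$\Delta_{k-1}(x)\le H_k(x)-H_k(y_k)+|Z_k-Z_{k-1}|r_k+\gamma r_k\le\Delta_k(x)+3q\gamma r_k .$$
Thus $D_k\le2A\Delta_k+7Aq\gamma r_k$ on $\Omega_k$. With $\kappa=1/(21A^2Pq^2)$ we obtain
$$\kappa D_k\le\Delta_k/P+\eta_k/(3P).$$
The remaining term $7Gr_kL/(\kappa m)$ is at most $\eta_k/(3P)$ provided that
$$882\,LQA^3P^2q^3\le\sqrt N=q^{25}.$$
The left side is at most $Cd^{19.5}L^7q^3$, so this holds and the induction is complete.

By Eq. (6), for all $k\le K$ and $x\in\Omega_k$,
$$h(y_{k+1})\le h(x)+\langle Z_k,x-y_{k+1}\rangle+\gamma r_{k+1}.\tag{12}$$

*Step 3: localization.* Put
$$U=W(24\gamma)+\sum_{k\le K}\big(\Psi(4Z_k)+\Psi(-4Z_k)\big).$$
Definition 1 and Eq. (7) with $t=6\gamma$ show that, for all $x\in\Omega$ and $k\le K$,
$$\max\big\{|\langle Z_k,x-x_*\rangle|,\ \gamma|x-x_*|\big\}\le(h(x)+U)/4.\tag{13}$$
Let $j\le K$ be the last index with $x_*\in\Omega_j$. If $j=K$, then Eqs. (12) and (13) give $h(\hat x)\le U+2\gamma r_{K+1}$.

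If $j<K$, then $r_{j+1}<|y_{j+1}-x_*|$. Eq. (12) with $k=j$ and $x=x_*$, together with Eq. (13), gives $h(y_{j+1})\le(h(y_{j+1})+U)/2$. Hence
$$h(y_{j+1})\le U,\qquad\gamma r_{j+1}\le U/2 .$$
Next take $k=j+1$ and $x=y_{j+1}$. This gives
$$h(y_{j+2})\le U+U/2+(h(y_{j+2})+U)/4+U/2,$$
so $h(y_{j+2})\le3U$. For $k\ge j+2$, taking $x=y_k$ gives
$$h(y_{k+1})-h(y_k)\le q\gamma r_k+\gamma r_{k+1}\le2\gamma r_{k-1}.$$
These increments sum to at most $4\gamma r_{j+1}\le2U$.

In both cases, $h(\hat x)\le5U+2GRN^{-p-1/2}$ on $\mathcal G$. Off $\mathcal G$ we have $h(\hat x)\le GR$. By Eq. (11),
$$\mathbb Eh(\hat x)\le5(2K+1)W(24\gamma)+C_pGRN^{-p-1/2}.$$
The inequality $\lambda W(t)\le W(\lambda t)$ moves the constant inside $W$. The last term is at most $GRn^{-p}$ when the threshold on $n$ is large enough. ∎

## 4 Conclusions

After polynomially many samples in $d$, three evaluations per sample attain the local Gaussian width rate on every SZCO problem with convex Lipschitz samples. Two evaluations cannot do so, although they suffice for the worst-case rate. We have not determined the smallest sample threshold in Theorem 1, the exact power of $d$ lost by two-point algorithms, or whether two evaluations attain the averaged rate in Theorem 3.

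## References

[Aras et al., 2019] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. In *ISIT*, 2019.

[Bubeck et al., 2019] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

[Chatterjee, 2014] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

[Cortild and Cartis, 2026] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[Dorn et al., 2026] Y. Dorn, O. Osmanov, T. Loginov, N. Tupitsa, D. Dvinskikh and A. Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202.

[Duchi et al., 2015] J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

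[Duchi and Ruan, 2021] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

[Flaxman et al., 2005] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

[Frostig et al., 2015] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

[Gill and Levit, 1995] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[Grötschel et al., 1988] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hong et al., 2026] M. Hong, J. D. Lee and Q. Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: Suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429.

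[Jiang and Pananjady, 2026] L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

[Juditsky and Nesterov, 2014] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[Liang et al., 2015] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Obozov et al., 2026] M. Obozov, D. Dvinskikh and A. Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284.

[Shamir, 2017] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

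[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[Yang and Yuan, 2026] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

[Yu et al., 2018] X. Yu, I. King, M. R. Lyu and T. Yang. A generic approach for accelerating stochastic zeroth-order convex optimization. In *IJCAI*, 2018.

[Zhu et al., 2016] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. In *NIPS*, 2016.

## 5 Appendix

### 5.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $b_i=\nabla f(y_i';\xi_i)$. It is independent of $u_i$, has mean $a$, and satisfies $|b_i|\le G$. By Eq. (3), $\hat a$ is a conditional expectation of $\frac1N\sum_i\langle b_i,u_i\rangle u_i$. Jensen's inequality and symmetrization with independent signs $\varepsilon_i$ give
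$$\mathbb E\Phi(\hat a-a)\le\mathbb E\Phi\Big(\frac2N\sum_i\varepsilon_i\langle b_i,u_i\rangle u_i\Big).$$
Write $b_i=|b_i|e_i$ with $|e_i|=1$, and $u_i=\zeta_ie_i+u_i^\perp$ with $u_i^\perp\perp e_i$. The $i$-th summand is
$$|b_i|\big(\zeta_i^2\varepsilon_ie_i+\zeta_i\varepsilon_iu_i^\perp\big).$$
Given all $b_i$ and $\zeta_i$, the vector $\varepsilon_iu_i^\perp$ is Gaussian and independent of $\varepsilon_i$.

Multiply the first term by an independent half-normal variable of mean one. By Jensen's inequality, this does not decrease the expectation. The summands are now conditionally independent centered Gaussian vectors, with covariances at most $G^2(2\zeta_i^4+\zeta_i^2)I$. Adding a conditionally independent centered Gaussian vector raises the covariance of their sum to $G^2SI$, and again does not decrease the expectation. ∎

*Proof of Lemma 2.* By Eq. (3), $|\mathbb EX-D(x)|\le G\delta$. With $b=\nabla f(y';\xi)$, convexity gives
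$$f(x;\xi)\ge f(y';\xi)+\langle b,x-y'\rangle\ge f(y^-;\xi)+|x-y|\langle b,e\rangle-3G\delta .$$
Averaging along the chord shows that $X\ge-3G\delta$ almost surely.

So $X+3G\delta$ lies in $[0,6Gr]$. Its mean $\mu$ is at most $D(x)+4G\delta$, and its variance is at most $6Gr\mu$. With probability at least $1-2e^{-L}$, Bernstein's inequality bounds the deviation of the sample mean by
$$\sqrt{12Gr\mu L/m}+4GrL/m\le\kappa\mu+7GrL/(\kappa m).$$
Adding the bias $G\delta$ proves the claim. ∎

### 5.2 Proof of Proposition 1

Driving the ellipsoid method by approximate values goes back to Nemirovski and Yudin [1983]. We use the shallow-cut lemma [Grötschel et al., 1988, Chapter 3]: for a unit vector $e$, the set $\{z:|z|\le1,\ \langle e,z\rangle\le1/(2d)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(Cd)}$ times that of the unit ball.

We maintain an ellipsoid $E$ containing $\mathcal D_\eta=\{x\in\mathcal D:\Delta(x)\le\eta/4\}$. We start from the minimum-volume ellipsoid $E_0$ containing $\mathcal D$. Each iteration is described in affine coordinates in which $E=\mathbb B(0,1)$. For $0\le j\le L$, let
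$$O_j=\{z:\|z\|_1\le(1+j/L)/(4d)\}.$$
We analyze the procedure assuming that the answers have the stated accuracy.

*Feasibility cut.* If a vertex of $O_L$ lies outside $\mathcal D$, some halfspace with that vertex on its boundary contains $\mathcal D$. Apply the shallow-cut lemma and start the next iteration.

*Measuring oscillations.* Otherwise $O_L\subseteq\mathcal D$. Ask for the values at $0$ and at the vertices of every $O_j$. Let $\omega_j=\max_{O_j}H-H(0)$, and let $\hat\omega_j$ be its estimate from these answers. By convexity and symmetry, $|H-H(0)|\le\omega_j$ on $O_j$.

Put $\lambda=1/(4d^{3/2})$, so that $\mathbb B(0,\lambda)\subseteq O_0$. A minimizer $x_H$ of $H$ lies in $E$, and $H(\lambda x_H)\le H(0)-\lambda\Delta(0)$. Hence $\Delta(0)\le4d^{3/2}\omega_0$, and so $\Delta\le5d^{3/2}\omega_j$ on $O_j$.

With $\tau=10d^{3/2}/P\le1/100$, any difference of two answers in $O_j$ therefore has error at most $\tau(\omega_j+\eta)$. The same bound holds for $|\hat\omega_j-\omega_j|$.

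*Stopping.* If $\hat\omega_0\le2\eta$, return the center $y$ of $E$. Choose $\delta_0$ so small that the returned ball lies in the set described by $\mathbb B(0,\lambda/2)$ in the current coordinates.

In this case $\omega_0\le3\eta$, so $\Delta(y)\le12d^{3/2}\eta$. Subgradients on $\mathbb B(0,\lambda/2)$ have norm at most $4\omega_0/\lambda\le48d^{3/2}\eta$. For $x\in\mathcal D$, convexity gives
$$x_H+\frac{\eta}{\eta+4\Delta(x)}(x-x_H)\in\mathcal D_\eta\subseteq E,$$
and so $|x|\le3+8\Delta(x)/\eta$. This proves Eq. (6), which is affine invariant.

*Objective cut.* If $\hat\omega_0>2\eta$, then $\omega_j\ge\eta$ and $|\hat\omega_j-\omega_j|\le\omega_j/50$ for all $j$. Since $\hat\omega_L\le2\max\Delta<2^L\hat\omega_0$, some $j<L$ has $\hat\omega_{j+1}\le2\hat\omega_j$. Fix such a $j$ and write $\omega=\omega_j$. Then $\omega_{j+1}\le3\omega$.

The vertex $v$ of $O_j$ with the largest answer satisfies $H(v)-H(0)\ge0.96\,\omega$. With $\nu=\lambda/L$ we have $\mathbb B(v,\nu)\subseteq O_{j+1}$. So $H$ is $(12\omega/\nu)$-Lipschitz on $\mathbb B(v,\nu/2)$.

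Let $\sigma=\nu/120$, and let $b$ be the average of $\nabla H$ over $\mathbb B(v,\sigma)$. Averaging the subgradient inequality gives
$$H(z)\ge H(v)+\langle b,z-v\rangle-\omega/10\qquad(z\in\mathcal D).$$
On $\mathcal D_\eta$ we have $H(z)\le H(0)+\omega/4$, and hence $\langle b,z-v\rangle\le-\omega/2$.

For $u$ uniform on the unit sphere, $b=\frac d\sigma\mathbb E[(H(v+\sigma u)-H(0))u]$ [Flaxman et al., 2005]. Form the empirical version $\hat b$ from $C(d/\sigma)^2L=O(d^5L^3)$ directions. By the vector Hoeffding inequality, its sampling error is at most $\omega/8$, except with probability $e^{-L}$. Errors in the answers add at most $4\tau\omega d/\sigma$, which is at most $\omega/8$ if the constant in $P$ is large.

Since $|z-v|\le3/2$ on $E$, we get $\langle\hat b,z-v\rangle<0$ on $\mathcal D_\eta$. As $|v|\le1/(2d)$, the shallow-cut lemma gives the next ellipsoid.

*Termination.* By John's theorem and convexity,
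$$\mathrm{vol}(\mathcal D_\eta)\ge\Big(\frac{\eta}{d(\eta+4\max\Delta)}\Big)^d\mathrm{vol}(E_0)\ge2^{-Ld}\,\mathrm{vol}(E_0).$$
So there are $O(d^2L)$ iterations and $O(d^7L^4)$ requests. If inaccurate answers make a step impossible or exhaust the iteration bound, the procedure returns an arbitrary ball in $\mathcal D$. A union bound over the iterations finishes the proof. ∎

### 5.3 Proof of Theorem 2

The notation of this subsection is independent of Algorithm 1. For a small absolute constant $\kappa>0$, let
$$m=\Big\lfloor\frac{d^{1/4}}{\ln d}\Big\rfloor,\quad\beta=\frac{\ln d}{\sqrt d},\quad s=\lceil\ln d\rceil,\quad b=\frac1{\sqrt m},\quad\lambda=\frac{\kappa}{\ln^2d}\sqrt{\frac{md}{n}}.$$
Note that $\lambda\to0$ as $d\to\infty$. The objective will hide $m$ directions that have to be learned one after another.

*Step 1: a chain of smooth norms.* Let $\psi(u)=(|u|-1)_+^s$. Let $\chi$ be an even $C^2$ function with $\chi(u)=u^2$ on $[-\beta,\beta]$, with $0\le\chi''\le2$, and with $\chi''=0$ outside $[-2\beta,2\beta]$. Then $\chi(u)\le\min\{u^2,4\beta|u|\}$.

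Take orthonormal vectors $a_1,\dots,a_m$, and let $\Pi_j$ be the projection onto $\{a_1,\dots,a_j\}^\perp$. For $X=(x,c_0)\in\mathbb R^{d+1}$, put $c_i=\langle a_i,x\rangle$ and
$$\Phi_j(X)=|\Pi_jx|^2+\sum_{i=1}^j\big[\chi(c_i)+\psi(c_i-c_{i-1})\big],\qquad1\le j\le m .$$
Let $F_j$ be the norm with unit ball $\{\Phi_j\le1\}$. From the definition,
$$\max\Big\{|\Pi_jx|,\ \tfrac12\max_{1\le i\le j}|c_i-c_{i-1}|\Big\}\le F_j(X)\le2|X|.\tag{14}$$
We claim that, for nonzero $X$ and $X'$,
$$|\nabla F_j(X)-\nabla F_j(X')|\le Cs^2|X-X'|/F_j(X).\tag{15}$$

If $F_j(Y)=1$, convexity gives $\langle\nabla\Phi_j(Y),Y\rangle\ge1$. So $F_j$ is $C^2$ away from the origin. Differentiating $\Phi_j(X/F_j(X))=1$ twice at $Y$ in direction $u$ gives
$$u^\top\nabla^2F_j(Y)u=\frac{\tilde u^\top\nabla^2\Phi_j(Y)\tilde u}{\langle\nabla\Phi_j(Y),Y\rangle},\qquad\tilde u=u-\langle\nabla F_j(Y),u\rangle Y .$$
At $Y$ we have $|c_i-c_{i-1}|\le2$ and $\sum_i\psi(c_i-c_{i-1})\le1$. Thus $\nabla^2\Phi_j(Y)\preceq(2+4s^2)I$. By Hölder's inequality,
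$$Y^\top\nabla^2\Phi_j(Y)Y\le2+8m\beta^2+4s^2m^{2/s}\le Cs^2 .$$
Since $|\nabla F_j|\le2$, homogeneity yields $\nabla^2F_j(X)\preceq Cs^2I/F_j(X)$.

If $|X-X'|\le F_j(X)/4$, then $F_j\ge F_j(X)/2$ on the segment, and Eq. (15) follows by integration. Otherwise it follows from $|\nabla F_j|\le2$.

*Step 2: the objective.* Let $x_*=b\sum_ia_i\in\Omega$ and $\nu=F_m(x_*,b)$. We have $\Phi_m((x_*,b)/t)=m\chi(b/t)\le4\beta mb/t$. Hence $\nu\le4\beta mb\le b/(4m)$ for large $d$.

Let $\|x\|_\circ$ be the left side of Eq. (14) with $j=m$ and $c_0=0$. It is a norm, and $\|x-x_*\|_\circ\le F_m(x,b)$. Define
$$f(x)=\lambda\max\big\{F_m(x,b),\ \nu+\tfrac12\|x-x_*\|_\circ\big\},\qquad f_j(x)=\lambda F_j(x,b).$$
The function $f$ is convex and $2\lambda$-Lipschitz, with $f_*=f(x_*)=\lambda\nu$. It satisfies Eq. (8) with $\theta=1$ and the norm $\frac\lambda2\|\cdot\|_\circ$.

On the unit ball of $\|\cdot\|_\circ$ we have $|\Pi_mx|\le1$ and $|c_i|\le2m$. Therefore
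$$w\le\frac2\lambda\big(\sqrt d+2m^2\big)\le\frac{3\sqrt d}\lambda .$$
Together with Eq. (10), this proves R-I.

For $1\le j<m$, call $x$ *$j$-regular* if
$$|c_j|\le\tfrac12|\Pi_{j-1}x|\qquad\text{and}\qquad|c_i|\le\beta|\Pi_jx|\ \text{ for all }i>j .$$
For such $x$, consider $Y=(x,b)/F_j(x,b)$. By Eq. (14), its coordinates satisfy $|c_j|\le1/\sqrt3$ and $|c_i|\le\beta$ for $i>j$. Hence $\Phi_m(Y)=\Phi_j(Y)=1$. Also, the coordinate $c_0$ of $Y$ is at most $2j+1\le2m$.

It follows that $F_m(x,b)=F_j(x,b)\ge b/(2m)\ge2\nu$. So at every $j$-regular point,
$$f(x)=f_j(x),\qquad f(x)-f_*\ge\frac{\lambda b}{4m}\ge\frac{2}{\sqrt n}.\tag{16}$$

*Step 3: the noise.* Let $f(x;\xi)=f(x)+\langle\xi,(x,1)\rangle$, where $\xi\sim\mathcal N(0,I_{d+1}/(16d))$ is conditioned on $|\xi|\le1/2$. For large $d$, these functions are $1$-Lipschitz and bounded by $1$ on $\Omega$. Removing the conditioning changes the law of the run by at most $ne^{-d/C}=o(1)$ in total variation, so we remove it.

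We may assume that the two points $z,z'$ of a round are distinct. Let $e=(z-z',0)/|z-z'|$. Write $(z,1)=\varsigma e+\varrho e'$, where $e'\perp e$ is a unit vector, $|\varsigma|\le1$ and $\varrho\ge1$. The two observed values are equivalent to $\mu(f)+\mathcal N(0,I_2/(16d))$, where
$$\mu^1(f)=\frac{f(z)-f(z')}{|z-z'|},\qquad\mu^2(f)=\frac{f(z)-\varsigma\mu^1(f)}\varrho .$$

*Step 4: a simulated run.* Draw the frame $(a_i)$ uniformly. Treat the output as a query in round $n+1$, and let the algorithm continue arbitrarily afterwards. The simulation keeps a counter $j$, initially $1$. Each round proceeds as follows.

1. If one of the two queries $x$ has $|c_j|>\frac12|\Pi_{j-1}x|$, increase $j$ by one. This happens at most once per round.
2. If $j=m$, stop. Otherwise answer with $f_j$ in place of $f$.

We can run this simulation by drawing $a_j$ only when the counter reaches $j$. So, given the past and $a_1,\dots,a_j$, the remaining vectors form a uniform frame in the orthogonal complement.

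Let $j$ be the counter at the start of a round. By concentration on the sphere, each query of that round has $|c_i|\le\frac\beta2|\Pi_jx|$ for all $i>j$, except with probability $2me^{-\ln^2d/16}$. Such a query is $j$-regular if the counter stays. It is $(j+1)$-regular if the counter increases and the simulation continues.

Since $n\le d^\alpha$, this holds for all queries up to round $n+1$ with probability $1-o(1)$. If in addition the simulation has not stopped, Eq. (16) shows that it coincides with the real run and that the error is at least $2/\sqrt n$. It remains to bound the probability of stopping.

*Step 5: each direction takes time.* Let $T=\lceil4n/m\rceil$, and let $T_j$ be the number of rounds answered with $f_j$. Fix $j<m$. Condition on the algorithm's random seed and on everything before $a_j$ is drawn. We show that $T_j\le T$ has conditional probability at most $1/10$.

The vector $a=a_j$ is uniform on the unit sphere of $V=\operatorname{range}\Pi_{j-1}$, and $\dim V\ge d/2$. Put $\operatorname{cor}(z)=|\langle a,z\rangle|/|\Pi_{j-1}z|$, with $0/0=0$.

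Rotating $a$ and $x$ together within $V$ leaves $f_j(x)$ unchanged. So the derivative in $a$ along a unit tangent vector $u$ is
$$\partial_uf_j(x)=-\big\langle\nabla f_j(x),(ua^\top-au^\top)x\big\rangle .$$
If $\operatorname{cor}(z)\le3/4$, then $|\Pi_{j-1}z|\le2|\Pi_jz|\le2F_j(z,b)$. Eq. (15) then gives
$$|\partial_u(f_j(z)-f_j(z'))|\le|\nabla f_j(z)-\nabla f_j(z')|\,|\Pi_{j-1}z|+2\lambda|z-z'|\le C\lambda s^2|z-z'| .$$
Moreover, $|\partial_uf_j(z)|\le2\lambda$ and $|\mu(f_j)|\le C\lambda$.

Let $\vartheta$ equal $1$ on $[0,1/2]$, equal $0$ on $[3/4,1]$, and be linear in between. The preceding bounds show that
$$\tilde\mu=\vartheta(\operatorname{cor}(z))\,\mu(f_j)$$
is $C\lambda s^2$-Lipschitz in $a$ on the whole sphere.

Consider an auxiliary run of $T$ rounds, answered with mean $\tilde\mu$ and with the counter frozen. Let $\mathcal Y$ be its transcript and $p_a(\mathcal Y)$ its likelihood. The score $\nabla_a\ln p_a$ is a sum of $T$ martingale differences, each with second moment at most $Cd\lambda^2s^4$.

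The logarithmic Sobolev inequality on the sphere states that $\operatorname{Ent}(\varphi^2)\le(C/d)\,\mathbb E|\nabla\varphi|^2$ for Lipschitz $\varphi$. As in Aras et al. [2019], apply it to $\varphi(a)=\sqrt{p_a(\mathcal Y)}$ and integrate over $\mathcal Y$. This bounds the mutual information:
$$I(a;\mathcal Y)\le CT\lambda^2s^4\le C\kappa^2d .$$

Let $\mathcal E$ be the event that one of the first $2(T+1)$ queries of the auxiliary run has $\operatorname{cor}>1/2$. These queries are functions of $\mathcal Y$. If $a$ and $\mathcal Y$ were independent, $\mathcal E$ would have probability at most $4(T+1)e^{-d/16}\le e^{-d/20}$. By data processing,
$$\Pr(\mathcal E)\le\frac{I(a;\mathcal Y)+\ln2}{d/20}\le\frac1{10}$$
when $\kappa$ is small. Outside $\mathcal E$, the auxiliary run agrees with the simulation and $T_j>T$.

*Step 6: conclusion.* If the simulation stops by round $n+1$, then $\sum_{j<m}T_j\le n$. At least $m/2$ indices $j<m$ are then reached and have $T_j\le T$. By Step 5, the expected number of such indices is at most $m/10$. So the simulation stops by round $n+1$ with probability at most $1/5$.

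The error is therefore at least $2/\sqrt n$ with probability at least $4/5-o(1)$. Some frame gives expected error at least $n^{-1/2}$, which proves R-II. ∎

### 5.4 Proof of Theorem 3

*Upper bounds.* The local width of $f-\langle v,\cdot\rangle$ is
$$W_v(t)=\mathbb E\Psi(v+tg)-\Psi(v).$$

In R-I, the ratio $(\Psi(z)-\frac12z^\top Mz)/|z|^2$ is bounded and tends to zero at the origin. So for $t=O(n^{-1/2})$, dominated convergence gives $W_v(t)=\frac12t^2\operatorname{tr}M+o(1/n)$, uniformly over the class. Now apply Theorem 1.

For R-II, let $\Psi_s(v)=\mathbb E\Psi(v+\sqrt s\,g)$. For $s>0$ this function is smooth and $R$-Lipschitz in $v$, and $\partial_s\Psi_s=\frac12\operatorname{div}\nabla\Psi_s$. By the divergence theorem, the average of $\operatorname{div}\nabla\Psi_s$ over $\mathbb B(0,\rho)$ is at most $dR/\rho$. Hence
$$\mathbb E_vW_v(t)\le\frac{t^2dR}{2\rho}.$$
Theorem 1 gives the claim, since $GRn^{-2}\le dG^2R/(\rho n)$.

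*An estimation bound.* We use the van Trees argument [Gill and Levit, 1995]. The density $\pi_0(u)=\cos^2(\pi u/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Put $\tau=\sqrt{d/(kn)}$, which is at most $1$ in both applications. Let $\phi/\tau,\xi_1,\dots,\xi_n$ be independent with density $\pi_0^{\otimes d}$.

Suppose that in round $t$ an algorithm sees $k$ linear functionals of $\phi+\xi_t$, chosen from the past. We claim that every bounded estimator $\hat\phi$ and all weights $\alpha_i\ge0$ satisfy
$$\mathbb E\sum_i\alpha_i^2(\hat\phi_i-\phi_i)^2\ge\frac{(\sum_i\alpha_i)^2}{2\pi^2kn}.\tag{17}$$

The joint density of $\phi$ and the vectors $\phi+\xi_t$ is $C^1$ with compact support. Its score in $\phi$ is $J=J_0+\sum_tJ_t$, where $J_0$ is the prior score and $J_t=-\nabla\ln\pi_0^{\otimes d}(\xi_t)$. Integration by parts gives $\mathbb E[(\hat\phi_i-\phi_i)\langle J,e_i\rangle]=1$ for each coordinate vector $e_i$.

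Let $\mathcal F_t$ be generated by $\phi$, the random seed and the first $t$ answers. In the last identity we may replace $J_t$ by
$$\bar J_t=\mathbb E[J_t\mid\mathcal F_n]=\mathbb E[J_t\mid\mathcal F_t].$$
These are martingale differences. The derivative of the density in a direction orthogonal to the $k$ functionals integrates to zero along each fiber. So $\bar J_t$ lies in the span of those functionals, and $\mathbb E|\bar J_t|^2\le k\pi^2$. Thus
$$\mathbb E\Big|J_0+\sum_t\bar J_t\Big|^2\le\pi^2(d/\tau^2+kn)=2\pi^2kn,$$
and Cauchy–Schwarz proves Eq. (17).

*Lower bound in R-I.* We may assume that $M\ne0$, that $M=\operatorname{diag}(M_i)$ and that $x_*=0$. Put $\sigma_i=\frac G4\sqrt{M_i/\operatorname{tr}M}$ and $\Sigma=\operatorname{diag}(\sigma_i)$. The samples
$$f(x)-\langle\Sigma(\phi+\xi),x\rangle$$
are $G$-Lipschitz, and their mean has tilt $v=\Sigma\phi$ with $|v|\le G\tau/4$.

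Given the output $x$, let $\hat v_i$ be the projection of $x_i/M_i$ onto $[-\sigma_i\tau,\sigma_i\tau]$, with $\hat v_i=0$ if $M_i=0$. Then $\langle\hat v-v,x\rangle\ge\langle\hat v-v,M\hat v\rangle$. Since $h(x)\ge\langle\hat v,x\rangle-\Psi(\hat v)$, the error satisfies
$$h(x)-\langle v,x\rangle+\Psi(v)\ge\langle\hat v-v,x\rangle-\Psi(\hat v)+\Psi(v)\ge\tfrac12(\hat v-v)^\top M(\hat v-v)-o(1/n),$$
uniformly in $x$ and $\phi$. Apply Eq. (17) with $\alpha_i=\sigma_i\sqrt{M_i}$. The expected error is at least $G^2\operatorname{tr}M/(64\pi^2kn)-o(1/n)$.

*Lower bound in R-II.* On $\mathbb B(0,R/2)$, take the samples
$$\frac\mu2|x|^2-\sigma\langle\phi+\xi,x\rangle,\qquad\mu=\frac{4\rho}R,\quad\sigma=\frac G{8\sqrt d}.$$
They are $G/2$-Lipschitz. The condition on $n$ gives $|\sigma\phi|\le\rho$, so the tilted minimizer $(v+\sigma\phi)/\mu$ lies in $\Omega$.

The error of an output $x$ is then $\frac{\sigma^2}{2\mu}|\hat\phi-\phi|^2$, where $\hat\phi=(\mu x-v)/\sigma$. For each $v$, Eq. (17) with all $\alpha_i=1$ bounds its expectation below by $dG^2R/(1024\pi^2k\rho n)$. Averaging over $v$ and then fixing a suitable $\phi$ completes the proof. ∎
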